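\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\fc}{\mathrm{fc}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\nd}{\mathrm{node}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Exact Chirp Law for Excitatory QIF Assemblies: Free Ripples Speed Up, Optimally Driven Ripples Slow Down}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Exact Chirp Law for Excitatory QIF Assemblies}
\institute{}
\maketitle

\begin{abstract}
Hippocampal ripples slow down as they unfold. This intra-ripple frequency accommodation (IFA) appears in simulations of quadratic integrate-and-fire (QIF) networks that store sequences, but it has not been derived from their equations.
We determine the direction of the chirp in the exact firing-rate equations for Lorentzian heterogeneity and instantaneous synapses, measuring cycles from trough to trough.
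At constant drive, an isolated assembly with nonnegative recurrent coupling never accommodates: each cycle is strictly shorter than the one before, at every amplitude and every level of heterogeneity. The sign condition on the coupling is sharp.
The same law yields IFA when read backwards. The input of least squared norm that builds up a ripple within the energy well of a focus is unique and explicit, and its cycles strictly lengthen.
In a bistable assembly whose active state is a focus, a switch-off caused by white noise is preceded by any prescribed number of lengthening cycles, with probability tending to one as the noise vanishes.
For weak temporally asymmetric coupling and suitable constant drive, such assemblies switch in the stored order in the same limit, with IFA before each switch-off.
\end{abstract}

\section{Introduction}

During a sharp-wave ripple, hippocampal assemblies reactivate in a learned order while the population activity oscillates rapidly \cite{buzsaki}. The frequency of this oscillation typically falls within a single event \cite{ponomarenko,sullivan}. The effect is called \emph{intra-ripple frequency accommodation} (IFA), and it has been proposed as a test for models of ripple generation \cite{donoso,schieferstein}.

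Shimizu and Toyoizumi \cite{st} observed IFA in a very simple model. Their network consists of quadratic integrate-and-fire (QIF) assemblies linked by a temporally asymmetric Hebbian (TAH) rule, with neither delays nor adaptation. It reduces exactly to the firing-rate equations (FREs) of Montbri\'o, Paz\'o and Roxin \cite{mpr}. The evidence for IFA is a spectrogram of a simulated event, and the authors point out that both the mechanism and the function of IFA are poorly understood.

Existing methods do not say which way a QIF ripple chirps. Linear stability analysis gives a single frequency. The theory of IFA in \cite{schieferstein} is an approximation for inhibitory networks with delay and rapidly changing drive. Classical theorems on the monotonicity of periods \cite{schaaf,chicone} concern closed orbits, whereas a heterogeneous assembly is damped and may lose much of its amplitude in one cycle.

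Here we prove an exact law for the duration of a cycle, measured between troughs of the firing rate. For an isolated excitatory assembly at constant drive, this duration strictly decreases from cycle to cycle. No small parameter is involved. Relaxation towards the focus therefore cannot explain IFA.

The law also shows where IFA does arise. The cheapest way to build a ripple within the well of a focus is to reverse a relaxation, so the optimal input is a down-chirp. When weak noise switches off a bistable assembly with an oscillatory active state, it follows the same route. With weak TAH coupling and suitable drive, these switch-offs occur in the stored order. This gives IFA both a function and a mechanism within the FREs.

\section{Model}

\subsection{Firing-rate equations}

We use the FREs of \cite{st} for a ring of $P$ assemblies, with an input $I_k(t)$ shared by the neurons of assembly $k$:
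\begin{equation}\label{eq:net}
\begin{aligned}
\dot r_k&=\Delta/\pi+2r_kv_k,\\
\dot v_k&=v_k^2+\bar\eta+J_1(r_{k-1}-\bar r)+J_2r_k-\pi^2r_k^2+I_k(t).
\end{aligned}
\end{equation}
Here $r_k>0$ is the firing rate, $v_k$ is the median voltage, $\bar r=P^{-1}\sum_kr_k$, and indices are taken modulo $P$. The excitabilities are Lorentzian with median $\bar\eta$ and half-width $\Delta>0$. The couplings $J_1$ and $J_2$ come from the TAH and Hebbian rules, and the term $-J_1\bar r$ is global inhibition.

A single assembly with recurrent coupling $J$ obeys
\begin{equation}\label{eq:one}
\dot r=\Delta/\pi+2rv,\qquad \dot v=v^2+\bar\eta+Jr-\pi^2r^2+I(t).
\end{equation}
We call a solution \emph{free} if $I=0$. Any constant drive is included in $\bar\eta$. The \emph{cost} of an input is $\|I\|^2=\int I^2\,dt$.

\subsection{Fixed points and cycles}\label{sec:cycles}

The fixed points of \eqref{eq:one} correspond to the positive roots of
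$\pi^2r^4-Jr^3-\bar\eta r^2-\Delta^2/4\pi^2$.
A fixed point is a focus if $2\pi^2r>J$, and its angular frequency is then $\omega=\sqrt{2r(2\pi^2r-J)}$. Our results on switching assume bistability in the following form.
\begin{itemize}
\item[\textbf{(B)}] There are three fixed points, with rates $r_\nd<r_\sd<r_\fc$, and the last is a focus.
\end{itemize}
Under (B) we have $J>0$, the three roots are simple, and the middle fixed point is a saddle. The parameters $J=15$, $\bar\eta=-5$, $\Delta=1$ of \cite{st} satisfy (B), with rates close to $0.08$, $0.47$ and $1.03$.

A \emph{trough} is a strict local minimum of $r$. A \emph{cycle} is the interval between consecutive troughs, so each cycle contains one population burst.

A rough input can create spurious small minima, and for such inputs we use the following convention under (B). Given a time $\tau$, consider the excursions of $r$ below $r_\fc$ that are completed before $\tau$. Mark the first time at which $r$ attains its minimum in each of them. The assembly \emph{accommodates over $n$ cycles before $\tau$} if the last $n$ intervals between marks exist and have strictly increasing lengths.

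\subsection{Reduction to a damped oscillator}

Put $\rho=r^{-1/2}$, $p=\dot\rho$ and $\gamma=2\Delta/\pi$. This is the classical substitution that leads from a complex Riccati equation to the Ermakov--Pinney equation \cite{pinney}. It gives $v=-p/\rho-\gamma\rho^2/4$, and \eqref{eq:one} becomes
\begin{equation}\label{eq:osc}
\begin{gathered}
\ddot\rho+\gamma\rho^2\dot\rho+U'(\rho)=-\rho I,\\
U(\rho)=\frac{\gamma^2\rho^6}{96}+\frac{\bar\eta\rho^2}{2}+J\log\rho+\frac{\pi^2}{2\rho^2}.
\end{gathered}
\end{equation}
We write $X=(\rho,p)$ for the state and $\overline X=(\rho,-p)$ for its mirror image. The energy $E=p^2/2+U(\rho)$ satisfies $\dot E=-\gamma\rho^2p^2-\rho pI$. Equivalently,
\begin{equation}\label{eq:square}
I^2=4\gamma\dot E+(I+2\gamma\rho p)^2.
\end{equation}
The sublevel sets of $E$ are compact, and $E$ strictly decreases along nonconstant free solutions. Every free solution therefore converges to a fixed point as $t\to\infty$. It does so as $t\to-\infty$ too if it stays in a compact set.

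Under (B), the potential $U$ has nondegenerate minima at $\rho_\fc<\rho_\nd$ and a nondegenerate maximum at $\rho_\sd$ between them. The two barriers are
\[
B_{\rm off}=U(\rho_\sd)-U(\rho_\fc),\qquad B_{\rm on}=U(\rho_\sd)-U(\rho_\nd).
\]
Since $E$ decreases, one unstable branch of the saddle converges to the focus and the other to the node.

\section{Results}

We first state the chirp law for free solutions. We then apply it to optimal inputs, to a noisy assembly, and to the network. The proofs are in Appendices~\ref{app:chirp}--\ref{app:noise}.

\subsection{Free ripples speed up}

\begin{theorem}[Chirp law]\label{thm:chirp}
Let $\Delta>0$, $J\ge0$ and $\bar\eta\in\mathbb R$. If a free solution of \eqref{eq:one} completes one cycle, then it completes infinitely many and converges to a focus. The durations of its successive cycles satisfy
\[
T_1>T_2>T_3>\cdots,\qquad \lim_{i\to\infty}T_i=2\pi/\omega .
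\]
The condition $J\ge0$ is sharp. For any $J<0$, $\bar\eta>0$ and $n\ge2$, and all sufficiently small $\Delta>0$, some free solution has $T_1<\dots<T_n$.
\end{theorem}

The theorem restricts how the simulations of \cite{st} can be interpreted. Fix a free solution and finitely many of its cycles. Troughs are simple zeros of $\dot r$, so the strict inequalities persist under every continuous input that is small enough on that time interval. Sufficiently slow modulation and sufficiently weak sequential coupling are inputs of this kind. Thus neither can reverse the chirp of these cycles until it reaches a finite strength.

\subsection{Optimally driven ripples slow down}

Suppose that an upstream circuit must bring an assembly from asynchronous firing at the focus to a prescribed state, such as the peak of a population burst.

\begin{theorem}[Optimality of IFA]\label{thm:opt}
Let $\Delta>0$ and $J\ge0$, and suppose that \eqref{eq:one} has a focus $X_\fc$.
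\begin{enumerate}
\item[(a)] Let $Y\ne X_\fc$ be a state whose mirror image lies in the basin of $X_\fc$. Among the inputs on $(-\infty,0]$ that lead from $X_\fc$ at $t=-\infty$ to $Y$ at $t=0$, the least cost is $4\gamma[E(Y)-E(X_\fc)]$. Exactly one input attains it, and along the resulting trajectory
\begin{equation}\label{eq:opt}
I(t)=\frac{2\Delta}{\pi}\,\frac{\dot r(t)}{r(t)^2}.
\end{equation}
The upward zero crossings of this input are the troughs of $r$. There are infinitely many, and each cycle is strictly longer than the preceding one.
\item[(b)] Assume (B). The infimum of the costs of inputs that bring the assembly from $X_\fc$ to the rate $r_\sd$ in finite time is $4\gamma B_{\rm off}$. For every $n\ge2$ there is $\delta_n>0$ such that, under any such input of cost at most $4\gamma B_{\rm off}+\delta_n$, the assembly accommodates over $n$ cycles before it first reaches $r_\sd$.
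\end{enumerate}
\end{theorem}

Part (a) covers every target if the focus is the only fixed point. Under (B) it covers the whole well $\{\rho<\rho_\sd,\ E<U(\rho_\sd)\}$. Part (b) says that IFA is necessary for switching off an active memory at nearly minimal cost.

The slowing can be large. Fix $\bar\eta<0$ and $J>2\pi\sqrt{-\bar\eta}$. As $\Delta\to0$, the duration of the last cycle of the optimal switch-off tends to infinity, while $2\pi/\omega$ stays bounded (Appendix~\ref{app:opt}).

\subsection{Spontaneous IFA under weak noise}

Now let the input be white noise, $I=\sqrt{2D}\,\dot W$, where $W$ is a standard Brownian motion. Assume (B) and fix thresholds
\[
r_\nd<r_{\rm off}<r_\sd<r_{\rm on}<r_\fc .
\]
An assembly that is on \emph{switches off} when its rate falls to $r_{\rm off}$. One that is off \emph{switches on} when its rate rises to $r_{\rm on}$.

\begin{theorem}[Spontaneous IFA]\label{thm:noise}
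Assume (B), fix $n\ge2$, and start the assembly at the focus. With probability tending to one as $D\to0$, it switches off and accommodates over $n$ cycles before its first switch-off.
\end{theorem}

The drive is constant here and the noise has no preferred frequency. The chirp comes entirely from the assembly.

\subsection{Replay with IFA}

Return to the network \eqref{eq:net}, with independent noises $I_k=\sqrt{2D}\,\dot W_k$. For small $J_1$, each choice of which assemblies are on gives a stable fixed point of the noiseless network. We start the network at such a fixed point. Rates, thresholds and barriers below refer to the uncoupled assembly with parameters $(\bar\eta,J)=(\eta_0,J_2)$.

\begin{theorem}[Replay with IFA]\label{thm:replay}
Let $P\ge3$ and $n\ge2$, and let $(\eta_0,J_2,\Delta)$ satisfy (B). In each case below, fix a sufficiently small $J_1>0$. With probability tending to one as $D\to0$, the switches occur in the stated order, and before each of these switch-offs the assembly concerned accommodates over $n$ cycles.
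\begin{enumerate}
\item[(a)] \emph{Transient replay.} Suppose that $B_{\rm off}<B_{\rm on}$, that $\bar\eta=\eta_0$, and that initially only assembly $1$ is off. The first $P-1$ switches are
\[
2\text{ off},\quad 3\text{ off},\quad\dots,\quad P\text{ off}.
\]
\item[(b)] \emph{Cyclic replay.} Suppose that $B_{\rm off}=B_{\rm on}$ and that initially only assembly $1$ is on. Let $\bar\eta=\eta_0+\vartheta J_1$, where $\vartheta$ is fixed in the open interval \eqref{eq:window}, which has length $(r_\fc-r_\nd)/P$. For every fixed $L$, the first $L$ switches follow the cyclic order
\[
2\text{ on},\quad 1\text{ off},\quad 3\text{ on},\quad 2\text{ off},\quad\dots
\]
\end{enumerate}
\end{theorem}

For $J_2=15$, $\Delta=1$ and $\eta_0=-5$, the barriers are $B_{\rm off}\approx0.27$ and $B_{\rm on}\approx6.4$, so (a) applies. As $\eta_0$ increases, the focus persists, $B_{\rm off}$ increases, and $B_{\rm on}$ decreases to zero. Hence (b) applies at one larger value of $\eta_0$.

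\section{Discussion}

For excitatory QIF assemblies with an oscillatory active state, we have found the direction of the chirp in three settings:
\begin{itemize}
\item \textbf{Free relaxation:} cycles strictly shorten, at all amplitudes and all levels of heterogeneity.
\item \textbf{Optimal drive:} within the well of the focus, cycles strictly lengthen.
\item \textbf{Weak noise:} in the bistable regime, cycles lengthen before a switch-off. With suitable drive, weak TAH coupling puts the switches in the stored order.
\end{itemize}

\paragraph{Comparison to previous frameworks.}
Schieferstein et al.\ \cite{schieferstein} trace IFA to a speed-dependent hysteresis in a delayed inhibitory network. Our mechanism operates in an excitatory assembly without delay. Schmidt et al.\ \cite{schmidt} found that periodic forcing can clear a memory in \eqref{eq:one} through nonlinear resonance. Theorem~\ref{thm:opt} gives the least cost over all inputs and the chirp needed to approach it.

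Several ingredients are borrowed. The idea that an optimal fluctuation is a reversed relaxation is due to Onsager and Machlup \cite{om}, and \eqref{eq:square} is the usual completion of the square. Excitation of nonlinear oscillators by a swept frequency is known as autoresonance \cite{ff}. Buhmann and Schulten \cite{bs} proposed that noise and asymmetric weights can drive a sequence, and sequential escapes of coupled bistable units are studied in \cite{ashwin}. Appendix~\ref{app:noise} follows the method of Freidlin and Wentzell \cite{fw}. The main new ingredient is Theorem~\ref{thm:chirp}, on which all our statements about frequency depend.

\paragraph{Mechanistic insights.}
Formula \eqref{eq:Tprime} splits the dependence of cycle duration on amplitude into a recurrent term and a heterogeneity term. The recurrent term has the sign of $J$. Intuitively, in a more synchronous burst, more of the recurrent input arrives while neurons are spiking and insensitive to it. Synchrony thus weakens the excitation that speeds up the rhythm, and frequency falls while synchrony grows.

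\paragraph{Biological implications.}
Within the model, a down-chirp is the most economical signal for synchronizing or switching off an active assembly. The results suggest a paired experiment in a recurrent excitatory circuit. Ringing after a brief pulse should speed up, whereas the oscillation before a rare, input-driven loss of persistent activity should slow down.

\paragraph{Limitations and future work.}
The results concern infinite populations with Lorentzian heterogeneity and instantaneous synapses. The noise is shared within each assembly, and it differs from finite-size shot noise \cite{kk}.

Measuring from trough to trough is part of the statement. For $J=0$, where \eqref{eq:one} is solvable in closed form, peak-to-peak intervals approach their limit from below. The recurrent term of \eqref{eq:Tprime} survives at $\Delta=0$, where cycles are closed and the choice of marker is irrelevant.

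Theorem~\ref{thm:replay} describes rare switches at weak coupling, and its cyclic case needs a tuned drive. It does not describe time-compressed replay, nor the particular event simulated in \cite{st} at $J_1=1.8$ under time-dependent drive. A chirp law for that regime remains open.

\section{Conclusion}

In the exact FREs, the free trough-to-trough cycles of an excitatory assembly always shorten. Reversing this law makes IFA a property of the least-cost input to a focus. In the bistable regime it also makes IFA the precursor of switch-offs caused by weak noise, including those of a weakly coupled sequence network.

\appendix
\numberwithin{equation}{section}

\section{Proof of the chirp law}\label{app:chirp}

Along a nonconstant free solution, the zeros of $p$ are simple. A trough is a state $(\lambda,0)$ with $U'(\lambda)>0$. Let $\mathcal T$ be the set of such $\lambda$ from which a further trough is reached. This set is open, and the cycle duration $T(\lambda)$ and the next trough $\Pi(\lambda)$ are smooth on it. Since $E$ strictly decreases, $\rho$ cannot return to $\lambda$, so $\Pi(\lambda)<\lambda$. The main task is to prove that $T'(\lambda)>0$.

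\paragraph{The direction of motion as a phase.}
Put $x=2\pi r$, $y=2v$ and $q=J/\pi$, so that
\[
\dot x=2\Delta+xy,\qquad \dot y=\tfrac12(y^2-x^2)+qx+2\bar\eta .
\]
The Jacobian is $\bigl(\begin{smallmatrix}y&x\\ q-x&y\end{smallmatrix}\bigr)$. Write $(\dot x,\dot y)=R(s,c)$, where $R>0$, $s=\sin\phi$ and $c=\cos\phi$. The velocity solves the variational equation, which gives
\begin{equation}\label{eq:polar}
\dot\phi=\Omega:=x-qs^2,\qquad \dot R=R(y+qsc),\qquad \dot\Omega=\dot x-2qsc\,\Omega .
\end{equation}

Consider a cycle $[0,T]$ with $\phi(0)=0$. The function $\Omega\exp(2q\int_0^tsc\,dt')$ is positive at both troughs, where $\Omega=x$. It increases while $x$ rises and decreases while $x$ falls. Hence $\Omega>0$ throughout the cycle. The angle $\phi$ equals $\pi$ at the peak and $2\pi$ at the next trough, and
\begin{equation}\label{eq:T}
T=\int_0^{2\pi}\frac{d\phi}{x-q\sin^2\phi}.
\end{equation}

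\paragraph{Derivative of the duration.}
\begin{lemma}\label{lem:formula}
For any real $q$ and any $\Delta\ge0$, there is a positive function $m$ on the cycle such that
\begin{equation}\label{eq:m}
\dot m=-m\,(2\Delta/x+qsc)
\end{equation}
and
\begin{equation}\label{eq:Tprime}
T'(\lambda)=\frac{2q}{3}\int_0^{2\pi}\frac{mRs^4}{\Omega^4}\,d\phi
+4\Delta\int_0^{2\pi}\frac{ms}{x\Omega^2}\Bigl(1+\frac{2qs^2}{3\Omega}\Bigr)d\phi .
\end{equation}
\end{lemma}

\begin{proof}
Regard $x$ and $y$ as functions of $(\phi,\lambda)$, and let $w=sy_\lambda-cx_\lambda$. At $\phi=0$ we have $x=2\pi/\lambda^2$, so $w>0$ there.

Derivatives in $\lambda$ at fixed $\phi$ and at fixed $t$ differ by a multiple of $(\dot x,\dot y)$. Thus $wR=\dot xy_\lambda-\dot yx_\lambda$ is a Wronskian of the variational equation, and its logarithmic derivative in time is the trace $2y$. By \eqref{eq:polar}, $\dot w=w(y-qsc)$. The function $m=w/x$ is therefore positive and satisfies \eqref{eq:m}.

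The identity $sy_\phi-cx_\phi=0$ holds for all $\lambda$, so $w_\phi=cy_\lambda+sx_\lambda$. Consequently
\[
x_\lambda=sw_\phi-cw=w\,(ys-xc)/\Omega .
\]
Differentiating \eqref{eq:T} and using $xy=\dot x-2\Delta$, we obtain
\begin{equation}\label{eq:raw}
T'=-\int_0^{2\pi}\frac{x_\lambda}{\Omega^2}\,d\phi
=\int_0^T\frac{m\,(x^2c-s\dot x+2\Delta s)}{\Omega^2}\,dt .
\end{equation}

Now define $\Gamma(x,\phi)=s/\Omega+qs^3/(3\Omega^2)$. Its partial derivatives satisfy
\[
\Gamma_x=-\frac{s}{\Omega^2}-\frac{2qs^3}{3\Omega^3},\qquad
\Omega\Gamma_\phi-qsc\,\Gamma=c\Bigl(1+\frac{qs^2}{\Omega}\Bigr)^2=\frac{x^2c}{\Omega^2}.
\]
With \eqref{eq:m}, this gives
\[
\frac{d}{dt}(m\Gamma)=m\Bigl[\frac{x^2c-s\dot x}{\Omega^2}-\frac{2qs^3\dot x}{3\Omega^3}-\frac{2\Delta}{x}\Gamma\Bigr].
\]
Since $\Gamma$ vanishes at both troughs, we may subtract this derivative from the integrand of \eqref{eq:raw}. What remains is
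\[
m\Bigl[\frac{2qs^3\dot x}{3\Omega^3}+\frac{2\Delta}{x}\Bigl(\frac{xs}{\Omega^2}+\Gamma\Bigr)\Bigr]
=m\Bigl[\frac{2qRs^4}{3\Omega^3}+\frac{4\Delta s}{x\Omega}\Bigl(1+\frac{2qs^2}{3\Omega}\Bigr)\Bigr].
\]
Substituting $dt=d\phi/\Omega$ proves \eqref{eq:Tprime}. \qed
\end{proof}

\paragraph{Comparison of the two half-cycles.}
For $q\ge0$, the first term of \eqref{eq:Tprime} is nonnegative. The second integrand is positive on the rising half of the cycle and negative on the falling half. We compare the halves at equal angular distance from the peak.

\begin{lemma}\label{lem:sign}
If $q\ge0$ and $\Delta>0$, then $T'(\lambda)>0$ on $\mathcal T$.
\end{lemma}

\begin{proof}
For a function $f$ on the cycle and $\psi\in[0,\pi]$, write $f_+(\psi)=f(\pi-\psi)$ and $f_-(\psi)=f(\pi+\psi)$. The sign $+$ refers to the rising half.

We first show that
\begin{equation}\label{eq:xorder}
x_+(\psi)\le x_-(\psi).
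\end{equation}
Both functions strictly decrease from the peak value. The range of $x_-$ lies in that of $x_+$, because $\Pi(\lambda)<\lambda$. On this range let $\psi_\pm(x)$ be the inverse functions, and let $a_\pm(x)$ be the speed $|\dot x|$ on each half. At a given $x$ the energy is larger on the rising half, so $a_+\ge a_-$. Moreover,
\[
-\frac{d\psi_\pm}{dx}=\frac{x-q\sin^2\psi_\pm}{a_\pm(x)},
\]
and both numerators are positive. The difference $\chi=\psi_+-\psi_-$ therefore satisfies $-d\chi/dx\le q|\chi|/a_-$, and it vanishes at the peak. The integral $\int dx/a_-$ is finite, being the duration of the falling half. Gronwall's inequality, applied as $x$ decreases, gives $\chi\le0$. This proves \eqref{eq:xorder}.

Next define the positive functions
\[
G=m\sqrt{x/\Omega},\qquad Z=mR/x .
\]
From \eqref{eq:polar} and \eqref{eq:m},
\[
\frac{\dot Z}{Z}=-\frac{4\Delta}{x},\qquad
\frac{\dot G}{G}=-\frac{2\Delta}{x}-\frac{qs^3R}{2x\Omega}.
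\]
Thus $Z$ decreases in time, so $Z_+\ge Z_-$. Using $GR=Zx^{3/2}\Omega^{-1/2}$, we find
\begin{equation}\label{eq:G}
\frac{dG_\pm}{d\psi}=\pm\frac{2\Delta\,G_\pm}{x_\pm\Omega_\pm}
+\frac{q\sin^3\psi}{2}\,Z_\pm\frac{x_\pm^{1/2}}{\Omega_\pm^{5/2}} .
\end{equation}
At fixed $\psi$, the function $x^{1/2}(x-q\sin^2\psi)^{-5/2}$ decreases on $x>q\sin^2\psi$. By \eqref{eq:xorder}, the last term of \eqref{eq:G} is at least as large for $+$ as for $-$. The first term is positive for $+$ and negative for $-$. Since $G_+(0)=G_-(0)$, it follows that $G_+>G_-$ on $(0,\pi]$.

The second integral in \eqref{eq:Tprime} equals
\[
\int_0^\pi(G_+K_+-G_-K_-)\sin\psi\,d\psi,\qquad
K=(x\Omega)^{-3/2}\Bigl(1+\frac{2qs^2}{3\Omega}\Bigr).
\]
At fixed $\psi$, the factor $K$ is positive and decreasing in $x$. Hence $K_+\ge K_->0$, and the integral is positive. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:chirp}.}
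Let $J\ge0$. Take the component of $\mathcal T$ that contains the first trough of the given cycle, and let $\alpha$ be its left endpoint. We have $\alpha>0$, because $U'<0$ near zero. By Lemma~\ref{lem:sign}, $T(\lambda)$ stays bounded as $\lambda\downarrow\alpha$.

Suppose that $U'(\alpha)>0$. The solution from $(\alpha,0)$ is then nonconstant, so its zeros of $p$ are simple. The three zeros of $p$ in $[0,T(\lambda)]$ cannot merge as $\lambda\downarrow\alpha$. This would give $\alpha\in\mathcal T$, a contradiction. Hence $U'(\alpha)=0$, and the whole cycle shrinks to $(\alpha,0)$ as $\lambda\downarrow\alpha$.

The function $U'$ is negative at the smallest value of $\rho$ in a cycle and positive at $\Pi(\lambda)$, so it has a zero between them. For $\lambda$ near $\alpha$, this zero must be $\alpha$, and so $\Pi(\lambda)>\alpha$. Since $\Pi$ is continuous and never equals $\alpha$, we have $\alpha<\Pi(\lambda)<\lambda$ on the whole component. The solution therefore has infinitely many cycles, and Lemma~\ref{lem:sign} shows that their durations strictly decrease.

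Let $x^*$ be the limit of $x(t)$. Positivity of $\Omega$ gives $x^*\ge q$. If $x^*=q$, Fatou's lemma in \eqref{eq:T} would give $T_i\to\infty$. So $x^*>q$, the limit is a focus, and $T_i\to2\pi/\sqrt{x^*(x^*-q)}=2\pi/\omega$.

Finally, let $J<0<\bar\eta$. At $\Delta=0$, the potential has a single critical point and diverges at both ends, so every nonconstant orbit is periodic. Formula \eqref{eq:Tprime} gives $T'<0$. By smooth dependence on $\Delta$, this persists near a chosen trough for small $\Delta>0$. The first $n$ troughs then stay in that neighbourhood, and their values of $\lambda$ strictly decrease. Hence $T_1<\dots<T_n$. \qed

\section{Least-cost inputs}\label{app:opt}

\paragraph{Proof of Theorem~\ref{thm:opt}(a).}
Integrating \eqref{eq:square} gives the lower bound on the cost. Equality holds exactly when $I=-2\gamma\rho p$ almost everywhere, which is \eqref{eq:opt}. This feedback reverses the sign of the damping in \eqref{eq:osc}. Thus equality holds exactly when $\overline{X(-t)}$ is the free solution starting at $\overline Y$.

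By assumption that solution converges to $X_\fc$, so the minimizer exists and is unique. A nonconstant solution converging to a focus has infinitely many cycles. Theorem~\ref{thm:chirp} orders their durations, and time reversal inverts the order. \qed

\paragraph{A nearly optimal switch.}
Assume (B). By \eqref{eq:osc}, every positive $C^1$ and piecewise $C^2$ path $\rho(t)$ is produced by some input. Two states within distance $\delta$ of a fixed point can be joined in unit time by cubic interpolation of $\rho$, at cost $O(\delta^2)$.

Start within $\delta$ of the focus and make such a join to the time reversal of the unstable branch that ends at the focus. Follow it until it is within $\delta$ of the saddle. Then join the other unstable branch, and follow it freely until it is within $\delta$ of the node. By \eqref{eq:square} and hyperbolicity, this path has
\begin{equation}\label{eq:splice}
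\text{cost}\le4\gamma B_{\rm off}+O(\delta^2),\qquad \text{duration}=O(\log(1/\delta)),
\end{equation}
locally uniformly in the parameters. The same construction leads from the node to the focus, with $B_{\rm on}$ in place of $B_{\rm off}$. Together with \eqref{eq:square}, this proves the value of the infimum in Theorem~\ref{thm:opt}(b).

\paragraph{Rigidity of nearly optimal inputs.}
The rest of Theorem~\ref{thm:opt}(b) follows from the next lemma by contradiction. We allow the parameters to vary, for use in the network.

\begin{lemma}\label{lem:rigid}
Let $X_i$ solve \eqref{eq:osc} on $[0,\tau_i]$ with input $I_i$ and with parameters converging to a set that satisfies (B). Suppose that
\[
X_i(0)\to X_\fc,\quad \rho_i(\tau_i)\to\rho_\sd,\quad \max\rho_i\to\rho_\sd,\quad \limsup\|I_i\|^2\le4\gamma B_{\rm off},
\]
where all reference values belong to the limiting parameters. Then, for every $n\ge2$ and all large $i$, the path $X_i$ accommodates over $n$ cycles before $\tau_i$. The same holds for any paths $(\tilde\rho_i,\dot{\tilde\rho}_i)$ whose uniform distance from $X_i$ tends to zero.
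\end{lemma}

\begin{proof}
By \eqref{eq:square}, the energy never exceeds $U(\rho_\sd)+o(1)$. At time $\tau_i$ it is at least $U(\rho_\sd)-o(1)$. Hence the paths stay in a compact set, $X_i(\tau_i)$ tends to the saddle, and $e_i=I_i+2\gamma\rho_ip_i$ tends to zero in $L^2$.

Fix $\rho_c\in(\rho_\fc,\rho_\sd)$, and let $t_i$ be the last time at which $\rho_i=\rho_c$. The reversed path $Y_i(t)=\overline{X_i(t_i-t)}$ solves \eqref{eq:osc} with input $e_i(t_i-t)$. Along a subsequence, $Y_i$ converges locally uniformly to a free solution $Y$. This solution is nonconstant, since it passes through $\rho_c$. Both endpoints of $Y_i$ tend to fixed points, which $Y$ cannot reach in finite time. The domains of the $Y_i$ therefore exhaust $\mathbb R$.

For $t\le0$, the solution $Y$ stays in $\rho_c\le\rho\le\rho_\sd$. It must be the unstable branch leading from the saddle to the focus. On this branch $\rho$ strictly decreases until it has passed $\rho_\fc$, so $t=0$ is its first passage through $\rho_c$. The limit is thus unique, and the whole sequence converges.

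The solution $Y$ crosses $\rho_\fc$ transversally. It has exactly one maximum of $\rho$ in each completed excursion above $\rho_\fc$, because $U'>0$ on $(\rho_\fc,\rho_\sd)$. Also, $X_i$ completes no excursion during $[t_i,\tau_i]$. Uniform convergence of $(\rho,p)$ now shows that the last $n+1$ marks of $X_i$, measured backwards from $t_i$, converge to the first $n+1$ troughs of $Y$. The same is true for the nearby paths. Theorem~\ref{thm:chirp} gives the strict inequalities. \qed
\end{proof}

\paragraph{Size of the effect.}
Let $\bar\eta<0$ and $J>2\pi\sqrt{-\bar\eta}$. At $\Delta=0$ there are a centre and a saddle, and one unstable branch of the saddle is a homoclinic loop around the centre. For small $\Delta>0$, condition (B) holds, and the branch ending at the focus follows this loop for an arbitrarily long time. Its first trough therefore tends to the saddle as $\Delta\to0$, and the duration of the following cycle tends to infinity. After time reversal, this is the last cycle of the optimal switch-off. Meanwhile $\omega$ tends to the nonzero frequency of the centre.

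\section{Switching under weak noise}\label{app:noise}

Write $\eps=J_1$ and $\bar\eta=\eta_0+\vartheta\eps$. Unless stated otherwise, constants are independent of $\eps$ and $D$, and $o(\cdot)$ refers to $\eps\to0$. The limit $D\to0$ is always taken at fixed $\eps$. Distances are measured in the coordinates $(\rho_j,p_j)$, and $\|\cdot\|$ is the $L^2$ norm in time.

\paragraph{Frozen assemblies.}
Let $\sigma\in\{0,1\}^P$, where $1$ means on. For small $\eps$, the implicit function theorem gives a stable fixed point $X^\sigma$ within $O(\eps)$ of the corresponding uncoupled state. It attracts a ball of fixed radius. Let $\mathcal N_\sigma$ be the closed ball of radius $\eps^2$ around $X^\sigma$.

For $P\ge2$, assembly $j$ obeys \eqref{eq:osc} with the \emph{frozen} parameters
\begin{equation}\label{eq:frozen}
\eta_j=\bar\eta+\eps\Bigl(r^\sigma_{j-1}-\frac1P\sum_{i\ne j}r_i^\sigma\Bigr),\qquad J=J_2-\frac{\eps}{P},
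\end{equation}
and with input $I_j+h_j$. On compact sets, the remainder $h_j$ satisfies
\begin{equation}\label{eq:h}
|h_j|\le C\eps\sum_{i\ne j}d_i,\qquad d_i=|X_i-X_i^\sigma| .
\end{equation}
For $P=1$, the coupling in \eqref{eq:net} vanishes. We then keep the original parameters and set $h_1=0$.

Let $U_j$ and $E_j$ be the frozen potential and energy, shifted to vanish at $X_j^\sigma$. Let $A_j$ be $4\gamma$ times the frozen barrier that assembly $j$ must cross.

\begin{proposition}\label{prop:step}
Fix $n\ge2$. Suppose that an index $k$ and a constant $c_1>0$ satisfy $A_j\ge A_k+2c_1\eps$ for all $j\ne k$ and all small $\eps$. Let $\sigma'$ be $\sigma$ with entry $k$ flipped. For every sufficiently small $\eps$, there is a stopping time $\tau$ such that the following holds with probability tending to one as $D\to0$, uniformly over initial states in $\mathcal N_\sigma$.

The time $\tau$ is finite, $X(\tau)\in\mathcal N_{\sigma'}$, and exactly one switch occurs before $\tau$. If it is a switch-off, assembly $k$ accommodates over $n$ cycles before it.
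\end{proposition}

\paragraph{Large-deviation estimates.}
A \emph{controlled path} is a solution of \eqref{eq:net} with deterministic inputs, and its cost is $\|I\|^2=\sum_j\|I_j\|^2$. The proof confines the solution to a compact set, so we may truncate the vector field outside a larger one. The noise is additive in $(r,v)$. On a fixed time interval, the solution is then a Lipschitz function of the noise path, uniformly in the initial state. Schilder's theorem \cite[Ch.~3, \S2]{fw} gives the following bounds for fixed $A,\delta,\zeta>0$ and small $D$.
\begin{itemize}
\item[(L1)] Except with probability at most $e^{-(A-\zeta)/4D}$, the solution is uniformly within $\delta$ of some controlled path with the same initial state and cost at most $A$.
\item[(L2)] It is uniformly within $\delta$ of any given such path with probability at least $e^{-(A+\zeta)/4D}$.
\end{itemize}

\paragraph{Proof of Proposition~\ref{prop:step}.}
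Fix a constant $M$ with $4\gamma M>2+\max_jA_j$. Let $\mathcal G$ be the compact set of states that satisfy two conditions for every $j$. First, $E_j\le M$. Second, $\rho_j$ lies on the same side of its frozen saddle as in $X^\sigma$, at distance at least $\eps^{2/3}$ from it. No switch occurs inside $\mathcal G$. Put $\delta=\eps^3$.

\smallskip\noindent\emph{Step 1: the coupling has small norm.}
Consider a controlled path on a finite time interval that starts in $\mathcal N_\sigma$, stays within $\delta$ of $\mathcal G$, and has cost at most $A_k+c_1\eps$. Set
\[
g_j^2=p_j^2+U_j'(\rho_j)^2,\qquad H_j=E_j+\beta p_jU_j'(\rho_j).
\]
In this region $U_j'^2\le CU_j$. For a small fixed $\beta>0$, equation \eqref{eq:osc} and Young's inequality give $H_j\ge0$ and $\dot H_j\le-C^{-1}g_j^2+C(I_j+h_j)^2$. Therefore
\begin{equation}\label{eq:g}
\|g_j\|\le C\bigl(\eps^2+\|I_j\|+\|h_j\|\bigr).
\end{equation}
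The critical points are nondegenerate, so $d_j\le C\eps^{-2/3}g_j$. By \eqref{eq:h}, $\|h\|\le C\eps^{1/3}\|g\|$. Substituting into \eqref{eq:g} and absorbing this term, we obtain
\[
\|g\|\le C,\qquad \|h\|\le C\eps^{1/3},\qquad \|d\|\le C\eps^{-2/3}.
\]
In particular, the path spends at most a time $T_\eps=C\eps^{-16/3}$ at distance greater than $\eps^2/2$ from $X^\sigma$.

\smallskip\noindent\emph{Step 2: cheap exits belong to assembly $k$.}
Suppose that the path also ends within $\delta$ of $\partial\mathcal G$. By \eqref{eq:square}, at all times
\begin{equation}\label{eq:Ebound}
4\gamma E_j\le\|I_j+h_j\|^2+C\eps^4 .
\end{equation}
No energy approaches $M$. Hence some assembly $l$ ends with $\rho_l$ within $2\eps^{2/3}$ of its saddle value, and
\begin{equation}\label{eq:lower}
\|I_l\|^2\ge A_l-C\eps^{4/3}-C\|h_l\| .
\end{equation}

By Step 1, this uses up all but $o(1)$ of the available cost. So $\|I_j\|=o(1)$ for $j\ne l$. By \eqref{eq:Ebound}, these assemblies stay within $o(1)$ of their fixed points, where $d_j\le Cg_j$. Now \eqref{eq:g} gives $\|d_j\|=o(1)$ for $j\ne l$, and \eqref{eq:h} gives $\|h_l\|=o(\eps)$.

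Returning to \eqref{eq:lower}, the cost is at least $A_l-o(\eps)$. For small $\eps$, it follows that $l=k$ and that the cost exceeds $A_k-c_1\eps$.

By \eqref{eq:Ebound}, the path ends within $o(1)$ of the uncoupled state $S$ in which assembly $k$ is at the saddle and the others are at their original fixed points. If $\sigma_k=1$, apply Lemma~\ref{lem:rigid} to assembly $k$ with input $I_k+h_k$, along any sequence $\eps\to0$. For small $\eps$, it shows that assembly $k$ accommodates over $n$ cycles before the endpoint. This remains true for any solution within $\delta$ of the controlled path.

\smallskip\noindent\emph{Step 3: a cheap transition exists.}
Start anywhere in $\mathcal N_\sigma$. Choose inputs that cancel every $h_j$, and give the frozen assembly $k$ the additional input of \eqref{eq:splice}, with joining distance $\eps$. This takes time $O(\log(1/\eps))$. Meanwhile the other assemblies stay within $O(\eps^2)$ of their fixed points, so $h_k=O(\eps^3)$, and $h_j=O(\eps)$ for $j\ne k$. The total cost is at most
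\[
A_k+O\bigl(\eps^2\log(1/\eps)\bigr).
\]
The final state is within $O(\eps)$ of $X^{\sigma'}$, and the network then converges to $X^{\sigma'}$ without input. By (L2), with probability at least
\[
Q=\exp\bigl[-(A_k+c_1\eps/2)/4D\bigr],
\]
the noisy network spends a full unit of time in $\mathcal N_{\sigma'}$ before some time $T_\eps'$ independent of $D$.

\smallskip\noindent\emph{Step 4: descent from the saddle.}
In this step $E$ is the uncoupled energy. Fix $\theta>0$ so that $[\rho_\sd-\theta,\rho_\sd+\theta]$ contains neither switching threshold. Start near $S$, and run the network until it first lies in one of the balls $\mathcal N_{\tilde\sigma}$, after a prescribed waiting time of at most one unit. Call this descent \emph{regular} if:
\begin{itemize}
\item it ends in finite time;
\item no assembly $j\ne k$ reaches $\rho_\sd$;
\item once $\rho_k$ has reached $\rho_\sd\pm\theta$, it does not return to $\rho_\sd$.
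\end{itemize}
We claim that there are a neighbourhood $\mathcal S$ of $S$ and $c_2>0$, both independent of $\eps$, such that a descent from $\mathcal S$ is irregular with probability at most $e^{-c_2/3D}$ for small $D$.

Suppose first that each $\sqrt{2D}\,W_j$ varies by less than $\nu$ on every unit time interval. Over unit time, each assembly then follows the free uncoupled flow, with an error that tends to zero with $\nu$ and $\eps$. If $e$ is not a critical value of $E$, the time-one free flow maps each component of $\{E\le e\}$ into its interior. For small $\nu$ and $\eps$, this component traps the perturbed solution at integer times, with arbitrarily small overshoot in between. This confines the assemblies $j\ne k$ to their wells. It also keeps $E(X_k)\le U(\rho_\sd)+\theta'$ for any prescribed $\theta'>0$, if $\mathcal S$, $\nu$ and $\eps$ are small enough.

A free solution starting with $\rho=\rho_\sd\pm\theta$ and $E\le U(\rho_\sd)$ avoids $\rho_\sd$. One time unit later its energy is strictly below $U(\rho_\sd)$. By compactness, the same holds with a uniform margin for perturbed solutions starting with $E\le U(\rho_\sd)+\theta'$, provided $\theta'$, $\nu$ and $\eps$ are small. Assembly $k$ is then trapped in that well.

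Thus the last two conditions of regularity hold, and the state stays in a fixed compact set $\mathcal K$, as long as the bound on the noise holds. By the Gaussian tail estimate, that bound fails before time $t$ with probability at most $C(t+1)e^{-c_2/D}$, for some $c_2>0$ depending only on $\nu$.

It remains to bound the duration. An uncoupled assembly can be steered to any given neighbourhood of one of its stable fixed points at arbitrarily small cost, since only solutions converging to the saddle need a push. By compactness, this takes bounded time from $\mathcal K$. For small $\eps$, the same inputs followed by free relaxation bring the network into the interior of some $\mathcal N_{\tilde\sigma}$, at cost at most $c_2$. By (L2), each time block of a suitable length, independent of $D$, ends the descent with conditional probability at least $e^{-c_2/3D}$. The probability that the descent continues in $\mathcal K$ until time $e^{c_2/2D}$ is therefore doubly exponentially small. Taking $t=e^{c_2/2D}$ in the noise estimate proves the claim.

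\smallskip\noindent\emph{Step 5: repeated attempts.}
An \emph{attempt} starts in $\mathcal N_\sigma$ and ends at the first time, at least one unit later, when the state lies in some $\mathcal N_{\tilde\sigma}$. Call it \emph{good} if it ends without hitting $\partial\mathcal G$. Also call it good if all of the following hold:
\begin{itemize}
\item it first hits $\partial\mathcal G$ at a point of $\mathcal S$;
\item if $\sigma_k=1$, assembly $k$ accommodates over $n$ cycles before that hit;
\item the subsequent descent is regular.
\end{itemize}
A good attempt ends either in $\mathcal N_\sigma$ with no switch, or in $\mathcal N_{\sigma'}$ with exactly one switch. For a switch-off, $\rho_k$ stays above $\rho_\fc$ between the hit and the switch. The accommodation therefore holds before the switch as well.

Apply (L1) on $[0,T_\eps+2]$ with $A=A_k+c_1\eps$. Outside the exceptional event, Steps 1 and 2 show that the attempt ends or hits $\partial\mathcal G$ within this interval, and that a hit satisfies the first two conditions above. Applying (L1) with $A=A_k-c_1\eps$ bounds the probability of a hit within this interval. By Step 4 and the strong Markov property, an attempt fails to be good with probability at most
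\[
e^{-(A_k+c_1\eps-\zeta)/4D}+e^{-(A_k-c_1\eps-\zeta)/4D}\,e^{-c_2/3D}.
\]
For $\zeta=c_1\eps/4$ and small $\eps$, this bound divided by $Q$ tends to zero as $D\to0$.

Repeat attempts until one fails to be good or ends in $\mathcal N_{\sigma'}$. Each attempt lasts at least one unit, so by Step 3 the expected number of attempts is at most $(T_\eps'+2)/Q$. The probability that any of them fails to be good therefore tends to zero. Let $\tau$ be the end of the last attempt. \qed

\paragraph{Proof of Theorem~\ref{thm:noise}.}
Apply Proposition~\ref{prop:step} with $P=1$, $\vartheta=0$ and $\sigma_1=1$. The dynamics then do not depend on $\eps$, which serves only as an auxiliary parameter, and the hypothesis on the barriers is vacuous. \qed

\paragraph{Proof of Theorem~\ref{thm:replay}.}
By Proposition~\ref{prop:step} and the strong Markov property, it suffices to find the lowest barrier in each configuration visited, with a gap of order at least $\eps$. There are finitely many configurations, so one bound on $\eps$ serves for all of them.

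Define the positive constants
\[
\kappa=r_\fc-r_\nd,\qquad a_1=\tfrac12(\rho_\sd^2-\rho_\fc^2),\qquad a_0=\tfrac12(\rho_\nd^2-\rho_\sd^2),
\]
and put
\[
b_1=\frac1P\Bigl(a_1r_\nd-\log\frac{\rho_\sd}{\rho_\fc}\Bigr),\qquad
b_0=-\frac1P\Bigl(a_0r_\nd+\log\frac{\rho_\sd}{\rho_\nd}\Bigr).
\]
At a critical point $\rho$, the critical value of $U$ has derivative $\rho^2/2$ in $\bar\eta$ and $\log\rho$ in $J$. Let $m_j=\sum_{i\ne j}\sigma_i$. From \eqref{eq:frozen}, up to an error $O(\eps^2)$,
\begin{equation}\label{eq:barriers}
\frac{A_j}{4\gamma}=
\begin{cases}
B_{\rm off}+\eps\bigl[b_1+a_1(\vartheta+\kappa\sigma_{j-1}-\kappa m_j/P)\bigr],&\sigma_j=1,\\[2pt]
B_{\rm on}+\eps\bigl[b_0-a_0(\vartheta+\kappa\sigma_{j-1}-\kappa m_j/P)\bigr],&\sigma_j=0.
\end{cases}
\end{equation}

Suppose that the active assemblies form a single arc of the ring, neither empty nor full. Among them, the lowest barrier belongs to the one whose predecessor is off. Among the inactive assemblies, it belongs to the one whose predecessor is on. Both gaps are of order $\eps$.

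In case (a), every switch-off is cheaper than every switch-on for small $\eps$. The rear end of the arc therefore switches off at each step, as claimed.

In case (b), let $\Lambda$ be the coefficient of $\eps$ in the lowest switch-off barrier minus the lowest switch-on barrier, when one assembly is on. By \eqref{eq:barriers},
\[
\Lambda=(a_0+a_1)\vartheta+a_0\kappa(1-1/P)+b_1-b_0 .
\]
When two consecutive assemblies are on, the same coefficient equals $\Lambda-(a_0+a_1)\kappa/P$. Require
\begin{equation}\label{eq:window}
0<\vartheta+\frac{a_0\kappa(1-1/P)+b_1-b_0}{a_0+a_1}<\frac{\kappa}{P}.
\end{equation}
The first coefficient is then positive and the second negative. With one assembly on, its successor switches on. With two consecutive assemblies on, the earlier one switches off. This is the stated order. \qed

\end{document}
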